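# Linear Programming in Rectangular Matrix Multiplication Time, Counted in Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear programs with $n$ variables, $d\le n$ constraints and a known bound on the norm of an optimal solution. Let $\delta$ be the relative accuracy and $L=\log(n/\delta)$. Fix $\gamma\ge1$ and $\tau>\omega(1,\gamma,1)-\gamma$, where $\omega(1,\gamma,1)$ is the exponent of rectangular matrix multiplication. For $n\ge d^\gamma$ we give a Las Vegas algorithm using $\widetilde O(nd^\tau L)$ expected *bit* operations. This is the bound that fast matrix multiplication gives for forming $AA^\top$ once at the target precision. With recently announced exponents, any $\tau>1+\frac1{4\gamma}$ is allowed, whereas $\Omega(ndL)$ input bits must be read when $d\ge2$ and $\delta\le(4n)^{-2}$.

In the arithmetic model, the same method gives a deterministic algorithm with only $O(L/\log n)$ orthogonal projections, each followed by $O(n^{2+\theta})$ operations for any fixed $\theta>0$. Thus a constant number of projections suffices for inverse-polynomial accuracy.

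## 1. Introduction

Linear programming is a basic tool in optimization, and its fastest algorithms are usually measured against the cost of linear algebra. We consider the program $\min_{Ax=b,x\ge0}c^\top x$ with $A\in\mathbb R^{d\times n}$ and $d\le n$, and write $L=\log_2(n/\delta)$ for a target accuracy $\delta\in(0,1]$.

Song & Yu (2021) gave an oblivious sketching algorithm that matches the bound $(n^\omega+n^{2.5-\alpha/2}+n^{2+1/6})n^{o(1)}L$ of Cohen et al. (2019). Here $\omega$ and $\alpha$ are the exponent and the dual exponent of matrix multiplication. Jiang, Kyng & Zöcklein (2026) recently reached $n^{\omega+o(1)}L$, using $O(L)$ projections. For $d\ll n$, Brand et al. (2021) need roughly $nd+d^{2.5}$ operations per bit of accuracy.

These bounds count operations on real numbers. If each operation is performed to $L$ bits, the cost becomes quadratic in $L$, as in the analysis of Ghadiri et al. (2023). In contrast, the Gram matrix $AA^\top$ can be formed in time nearly linear in both $n$ and $L$. This leads to the following question:

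*Can a linear program of any shape be solved for about the cost of forming its normal equations once?*

We show that it can. Our method takes long steps along the central path. Given an orthonormal basis of the scaled row space, a step costs only $\widetilde O(nd)$ bit operations. A recursion on the precision supplies these bases, and most of them are computed to very few bits.

**Theorem 1.1 (Main result).** *Suppose that $\min_{Ax=b,x\ge0}c^\top x$, with $A\in\mathbb R^{d\times n}$ and $d\le n$, has an optimal solution $x^*$ with $\|x^*\|_1\le R$, where $R>0$ is given. Call $x\ge0$ a $\delta$-solution if*
$$c^\top x\le c^\top x^*+\delta\|c\|_\infty R\qquad\text{and}\qquad\|Ax-b\|_1\le\delta R\|A\|_{\max}.$$

*(a) Fix $\gamma\ge1$ and $\tau>\omega(1,\gamma,1)-\gamma$. If $n\ge d^\gamma$, a randomized algorithm always returns a $\delta$-solution, and its expected number of bit operations is*
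$$\widetilde O\big(nd^\tau\log(n/\delta)\big).$$

*(b) Fix $\theta>0$. A deterministic algorithm returns a $\delta$-solution after computing $O(L/\log n)$ orthogonal projection matrices of order $O(n)$, with $O(n^{2+\theta})$ further arithmetic operations for each. If $m\times m$ matrices can be multiplied in $\mathcal T(m)$ operations and $\mathcal T(m)/m^{2+\theta}$ is nondecreasing, the total is*
$$O\big(\mathcal T(n)\cdot\log(n/\delta)/\log n\big).$$

Here $\|A\|_{\max}=\max_{i,j}|A_{ij}|$, and $\widetilde O$ hides powers of $\log(nL)$ only. The hypothesis is weaker, and the error guarantee stronger, than in Theorem 1.1 of Song & Yu (2021). We make no assumption on the rank or condition number of $A$.

**Remark 1.2.** The choice $\gamma=1$ covers all shapes and allows any $\tau>\omega-1$. Recent preprints give $\omega(1,\gamma,1)\le1+\gamma+\frac1{4\gamma}$ (Uznański, 2026; Amanov et al., 2026), extending the bound $\omega\le9/4$ (OpenAI, 2026). This allows any $\tau>1+\frac1{4\gamma}$. Only our numerical exponents depend on these preprints.

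At high accuracy, part (a) is optimal up to the factor $d^{\tau-1}$ and logarithms.

**Proposition 1.3 (Lower bound).** *Let $2\le d\le n$ and $\delta\le(4n)^{-2}$. There is an input on which every algorithm that always returns a $\delta$-solution reads $\Omega(ndL)$ bits.*

**Corollary 1.4 (Exact solutions).** *Let $A,b,c$ be integral and let the program have an optimal solution. Let a given integer $\Delta\ge1$ bound the absolute values of all minors of $\left(\begin{smallmatrix}A&b\\c^\top&0\end{smallmatrix}\right)$. For $\gamma,\tau$ as above and $n\ge d^\gamma$, an exact optimal solution can be found in $\widetilde O(nd^\tau\log(n\Delta))$ expected bit operations.*

The proofs have three main ingredients:

- A deterministic lazy iteration reduces the path parameter by a prescribed factor using one projection. It is analyzed directly in finite precision.
- One oblivious sketch simulates this iteration in time nearly linear in $nd$, when the factor is constant.
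- A recursion follows the path for $k$ steps using only $O(k\log n)$ bits per entry of a basis.

### 1.1. Related works

**Linear programming.** The method of Cohen et al. (2019) was derandomized by Brand (2020) and accelerated by Jiang et al. (2021). The work closest to ours is Jiang, Kyng & Zöcklein (2026). From it we take the idea of performing a long step with a single projection, by applying mirror descent to a fixed-point equation involving a reflection. Our equation (2) is a variant of theirs. They solve it accurately by randomized coordinate updates. We use a different mirror map, the hyperbolic one of Ghai et al. (2020), and average the iterates.

Anstreicher (1999) saved a factor $\log n$ in the classical $O(n^3L)$ bound. Part (b) gives such a saving with fast multiplication. Strongly polynomial algorithms have recently been announced, with much larger exponents; see Li et al. (2026).

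**Bit complexity.** Ghadiri et al. (2023) prove that inverse maintenance is stable. Their bound for linear programs has two logarithmic factors in the accuracy, and also involves a condition number and an inner radius. Gleixner & Steffy (2020) study iterative refinement with limited-precision oracles. Our recursion follows the pattern of the Lehmer–Knuth–Schönhage gcd algorithm (Schönhage, 1971), which Novocin et al. (2011) adapted to lattice reduction.

**Sketching.** Song & Yu (2021) sketch the Newton step itself. We use a sketch only to detect coordinates that have moved, as in Brand et al. (2020). The dyadic refresh schedule and the tree of sketches follow Dong et al. (2021).

**Notations.** We assume $n\ge2$. The norm $\|\cdot\|$ is Euclidean or spectral. Products, quotients and scalar functions of vectors are coordinate-wise. The number $\omega(1,\gamma,1)$ is the exponent of multiplying $d\times d^\gamma$ by $d^\gamma\times d$ matrices in characteristic zero.

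Scaling the variables, equations and objective by powers of two, we assume that $R$, $\|A\|_{\max}$ and $\|c\|_\infty$ lie in $(1/2,1]$. If $A$ or $c$ is zero, the corresponding guarantee is trivial. Bit operations are counted on a logarithmic-cost RAM that can read the binary digits of this scaled input. Arithmetic operations are $+,-,\times,/$, square roots and comparisons of reals.

## 2. Technique overview

This section presents the algorithms and states their guarantees. The remaining proofs are in the appendices.

### 2.1. Long step central path method

We work in a wide neighborhood of the central path.

**Definition 2.1.** Vectors $x,s>0$ form a *$(\mu,\lambda)$-central* pair if $x_is_i\ge\mu/\lambda$ for all $i$ and $x^\top s\le16\lambda n\mu$.

Let $P$ be the orthogonal projection onto a subspace $W$, let $Q=I-2P$, and let $\rho>0$. The *pair of* $w\in\mathbb R^n$ is
$$x=\rho+w+Qw,\qquad s=\rho+w-Qw,\qquad\text{so that}\qquad x^\top s=\|\rho\|^2+2\langle\rho,w\rangle.\tag{1}$$
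These are exactly the pairs with $x-\rho\in W^\perp$ and $s-\rho\in W$, and $w=(x+s)/2-\rho$. Feasibility is therefore automatic, however $w$ is rounded.

We call $(P,\rho)$ an *instance* if $(\rho,\rho)$ is $(1,4)$-central, that is, $\rho\ge1/2$ and $\|\rho\|^2\le64n$.

Given a subspace $W$ and a $(\mu,4)$-central pair $(x,s)$, put $D=\operatorname{diag}(\sqrt{x/s})$. The *rescaled instance* consists of the projection onto $DW$ and the vector $\sqrt{xs/\mu}$. A pair $(x',s')$ of this instance has the *lift*
$$(x'',s'')=(\sqrt\mu\,Dx',\ \sqrt\mu\,D^{-1}s').$$
Since $(DW)^\perp=D^{-1}W^\perp$, we have $x''-x\in W^\perp$ and $s''-s\in W$. If $(x',s')$ is $(\mu',\lambda)$-central, its lift is $(\mu\mu',\lambda)$-central.

### 2.2. Recentering with lazy updates

For $g\in\mathbb R^n$ define
$$F(g)=\sinh g-Q(\cosh g-\rho),\qquad\Gamma(g)=2\langle\rho,\cosh g\rangle-\|\rho\|^2.\tag{2}$$
The pair of $\cosh g-\rho$ is $(e^g-F(g),\,e^{-g}+F(g))$, and by (1) its gap is $\Gamma(g)$. Expanding the inner product gives
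$$2\langle\sinh g,F(g)\rangle=\|F(g)\|^2+\Gamma(g)-n.\tag{3}$$

Along the flow $\dot g=-F(g)$, identity (3) keeps $\sum_i\cosh g_i$ bounded. Hence $\|g\|_\infty$ stays logarithmic, and the time average of $F$ is small in every coordinate. The term $\|F\|^2$ lets us evaluate $F$ at a stale copy $\bar g$ of $g$.

For a power of two $M\ge2$, set
$$\eta=\frac1{16M},\qquad\zeta=\frac1{128M^2n}.$$
Let $h$ be the largest power of two not exceeding $1/(64Mn)$. Let $N=2^J$ be the least power of two with $hN\ge\eta^{-1}\lceil\log_2(4Mn)\rceil$. Let $\beta$ be the largest power of two not exceeding $\eta/(4J)$.

To *refresh* coordinate $i$ is to set $\bar g_i$ to the current $g_i$ and store approximations $\tilde u_i,\tilde v_i$ of $\cosh\bar g_i,\sinh\bar g_i$. These have error at most $\zeta/n$ and $O(\log(Mn))$ fractional bits. A superscript $t$ denotes the value after the refreshes at time $t$.

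**Algorithm 1** LONGSTEP$(\widetilde Q,r,M)$

1. Set $g^0=0$ and refresh every coordinate.
2. For $t=1,\dots,N$:
   - Set $f^{t-1}=\tilde v^{t-1}-\widetilde Q(\tilde u^{t-1}-r)$ and $g^t=g^{t-1}-hf^{t-1}$.
   - Refresh each $i$ that satisfies one of the following for some $j\ge0$ with $2^j\mid t$:
$$\text{(R1)}\quad(g_i^t-g_i^{t-2^j})^2\ge\beta^22^jh,\qquad\qquad\text{(R2)}\quad2^jh\,\tilde u_i^{t-1}\ge1.$$
3. Return $w=(1-\frac1M)\cdot\frac1N\sum_{t<N}(\tilde u^t-r)$.

### 2.3. Speeding up the step by oblivious sketching

Algorithm 1 makes only $n(M\log n)^{O(1)}$ refreshes. When $P$ has rank $d$, each costs about $d$ operations, and a sketch locates the coordinates satisfying (R1). The trajectory is defined without reference to the sketch, so one sketch serves the whole run.

**Theorem 2.2 (Long step).** *Let $\rho\ge1$ and $\|\rho\|^2\le Mn$. Let $\widetilde Q$ and $r$ have dyadic entries of $O(\log(Mn))$ bits, with $\|\widetilde Q-Q\|\le\zeta$ and $\|r-\rho\|\le\zeta$. Then the pair (1) of the output of Algorithm 1 is $(1/4,1)$-central. Moreover:*

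1. *The output can be computed deterministically in $n^2(M\log n)^{O(1)}$ bit operations.*
2. *Suppose $\widetilde Q=I-2BB^\top$, where $B\in\mathbb R^{n\times d}$ is given with dyadic entries of $O(\log(Mn))$ bits. Then a randomized algorithm computes the same output within $nd(M\log n)^{O(1)}$ bit operations, with probability at least $1/2$.*

Given an instance $(P,\rho)$ and a power of two $K\ge4$, apply the theorem to $K\rho/2$ with $M=16K^2$, and multiply the output by $2/K$. We call this a *$K$-step*. It produces a $(K^{-2},1)$-central pair of the instance. Part (b) of Theorem 1.1 takes $K$ to be a small power of $n$, and part (a) takes $K=4$.

### 2.4. Precision maintenance

In this subsection $\gamma,\tau$ are as in Theorem 1.1(a), $n\ge d^\gamma$, and projections have rank $d$.

**Definition 2.3.** An *$\epsilon$-copy* of an instance $(P,\rho)$ is a pair $(B,r)$ with dyadic entries of $O(\log(n/\epsilon))$ bits, such that $\|r-\rho\|\le\epsilon$ and $\|B-U\|\le\epsilon$ for some orthonormal basis $U\in\mathbb R^{n\times d}$ of the range of $P$.

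For $\epsilon\le1$ this implies $\|BB^\top-P\|\le3\epsilon$. If $\epsilon'\ge2\epsilon$, rounding turns an $\epsilon$-copy into an $\epsilon'$-copy.

**Lemma 2.4 (Orthonormalization).** *Let $C\in\mathbb R^{n\times d}$ have singular values in $[1/H,H]$, where $H\ge n$, and let $0<\epsilon\le1$. Suppose we are given a dyadic $\widetilde C$ with $O(\log(H/\epsilon))$-bit entries and $\|\widetilde C-C\|\le\epsilon/(32H)$. Then $\widetilde O(nd^\tau\log(H/\epsilon))$ bit operations suffice to compute a matrix within $\epsilon$ of an orthonormal basis of the range of $C$.*

Let $\nu$ be the least power of two with $\nu\ge2^{14}n$. Put $\epsilon_k=\nu^{-ak}$, where $a$ is a sufficiently large absolute constant.

**Algorithm 2** ADVANCE$(B,r,k)$, for $k$ a power of two

1. If $k=1$, run a sketched $4$-step, repeat until the output passes a centrality test, and return it.
2. Round $(B,r)$ to an $\epsilon_{k/2}$-copy. Call ADVANCE on it with parameter $k/2$ to obtain $w_1$.
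3. Use Lemma 2.4 to compute a copy of the instance rescaled at the pair of $w_1$, with $\mu=16^{-k/2}$.
4. Round this to an $\epsilon_{k/2}$-copy. Call ADVANCE on it with parameter $k/2$ to obtain $w_2$.
5. Return an approximation of $(x''+s'')/2-\rho$, where $(x'',s'')$ is the lift of the pair of $w_2$.

**Theorem 2.5 (Precision maintenance).** *Given an $\epsilon_k$-copy of an instance, Algorithm 2 returns a vector with $O(k\log n)$-bit entries whose pair in that instance is $(16^{-k},4-2/k)$-central. Its expected cost is $\widetilde O(nd^\tau k)$ bit operations.*

## 3. Comparison with earlier methods

Table 1 lists the bounds. A dagger marks a nominal bit cost, obtained by charging $L$ for each arithmetic operation. We do not attribute these nominal costs to the cited papers.

| Method | Arithmetic operations | Bit operations |
|---|---|---|
| Song & Yu (2021) | $(n^\omega+n^{2.5-\alpha/2}+n^{2+1/6})L$ | $(n^\omega+n^{2.5-\alpha/2}+n^{2+1/6})L^2$ † |
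| Ghadiri et al. (2023) | | $(n^\omega+n^{2.5-\alpha/2}+n^{2+1/6})L^2$ |
| Jiang, Kyng & Zöcklein (2026) | $n^\omega L$ | $n^\omega L^2$ † |
| Brand et al. (2021) | $(nd+d^{2.5})L$ | $(nd+d^{2.5})L^2$ † |
| Clarkson (1995) | $nd^2$ plus subproblems | $nd^2L$ plus subproblems † |
| Theorem 1.1(a), $n\ge d^\gamma$ | | $nd^{1+1/(4\gamma)}L$ |

Table 1: Logarithmic factors, arbitrarily small losses in exponents, and dependence on conditioning are omitted.

For example, let $n=d^2$ and $L=d$. The best earlier entry in the last column is $d^5$. Ours is $d^{4.125}$, and the lower bound is $d^4$.

The improvements have two limits. For very rectangular programs with $L$ below $d^{1/(4\gamma)}$, the nominal cost of Brand et al. (2021) is smaller than ours. Also, the gain in part (b) is a factor $\log n$ in the number of projections, so it does not change the exponent. It shows that, for $\mathcal T$ as in the theorem, accuracy $n^{-O(1)}$ costs only a constant number of matrix multiplications.

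## A. Analysis of the long step

Throughout Appendices A and B we assume the hypotheses of Theorem 2.2. Write
$$u^t=\cosh\bar g^t,\quad v^t=\sinh\bar g^t,\quad F^t=F(\bar g^t),\quad\Gamma_t=\Gamma(\bar g^t),\quad\Phi_t=\sum_i\cosh g_i^t.$$
The symbol $\operatorname{avg}$ denotes the average over $0\le t<N$.

**Lemma A.1 (Staleness).** *For all $t$ and $i$, we have $|g_i^t-\bar g_i^t|\le\eta/\sqrt{u_i^t}$.*

*Proof.* Let $t_0\le t$ be the time of the last refresh of $i$, and assume $t_0<t$. Split $[t_0,t]$ into at most $2J$ intervals $[t'-2^j,t']$ with $2^j\mid t'$. Both tests failed at each such $t'$.

Failure of (R2) gives $2^jh<1/\tilde u_i^t\le2/u_i^t$. Failure of (R1) then bounds the change of $g_i$ across the interval by $\beta\sqrt{2/u_i^t}$. Summing proves the claim, since $2\sqrt2J\beta\le\eta$. ∎

We have $\cosh(y+y')\le e^{|y'|}\cosh y$ for all real $y,y'$. So between $\bar g_i^t$ and $g_i^t$, the function $\cosh$ stays within a factor $2$ of $u_i^t$.

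**Lemma A.2 (Potential).** *For all $t\le N$ we have $\Phi_t\le2Mn$. For $t<N$ we have $\|f^t-F^t\|\le\eta$ and*
$$\Phi_{t+1}\le\Phi_t-h\left(\tfrac14\|F^t\|^2+\tfrac12\Gamma_t-n\right).\tag{4}$$

*Proof.* We have $\Phi_0=n$. Assume $\Phi_t\le2Mn$ and drop the index $t$. Then $\sum_iu_i\le4Mn$, so $\|u-\rho\|\le5Mn$ and $\|F\|\le9Mn$. The errors in $\tilde v$, in $\widetilde Q$ and in $\tilde u-r$ give
$$\|f-F\|\le\zeta+\zeta(5Mn+2\zeta)+2\zeta\le8Mn\zeta=\eta.$$
In particular $h\|f\|_\infty\le1/2$, so Taylor's theorem gives
$$\Phi_{t+1}\le\Phi-h\langle\sinh g,f\rangle+h^2\Phi\|f\|^2.$$

By Lemma A.1, $\|\sinh g-v\|^2\le4\eta^2\sum_iu_i\le n/16$. We therefore have the three estimates
$$|\langle\sinh g-v,F\rangle|\le\frac{\|F\|^2+n}8,\qquad|\langle\sinh g,f-F\rangle|\le\Phi\eta\le\frac n8,\qquad h\Phi\|f\|^2\le\frac{\|F\|^2+n}{16}.$$
Identity (3) says that $\langle v,F\rangle=\frac12(\|F\|^2+\Gamma-n)$. Together these prove (4).

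Finally, $\rho\ge1$ gives $\Gamma\ge2\sum_iu_i-Mn\ge\Phi-Mn$. Hence
$$\Phi_{t+1}\le(1-h/2)\Phi+(h/2)(M+2)n\le2Mn.\qquad∎$$

Sum (4) over $t$, and use $\Phi_N\ge n=\Phi_0$ and $\Gamma_t\ge-Mn$. This yields
$$\operatorname{avg}\Gamma_t\le2n,\qquad\operatorname{avg}\|F^t\|^2\le4Mn,\qquad\operatorname{avg}\|f^t\|^2\le9Mn.\tag{5}$$

**Lemma A.3 (Centrality).** *The pair $(x,s)$ of the output $w$ is $(1/4,1)$-central.*

*Proof.* Lemma A.2 gives $\|g^N\|_\infty\le\ln(4Mn)$. Since $\operatorname{avg}f^t=-g^N/(hN)$, we get $\|\operatorname{avg}F^t\|_\infty\le2\eta$.

Let $e^\pm=\operatorname{avg}\exp(\pm\bar g^t)$. By Cauchy–Schwarz, $e_i^+e_i^-\ge1$. By (1), both the pair and its gap are affine functions of $w$. Thus $\bar w=\operatorname{avg}(u^t-\rho)$ has the pair $(e^+-\operatorname{avg}F^t,\ e^-+\operatorname{avg}F^t)$, whose gap is at most $2n$.

The output is within $2\zeta\le\eta$ of $(1-1/M)\bar w$, and the pair of $0$ is $(\rho,\rho)$. Therefore
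$$x_i\ge\frac{\rho_i}M+\Big(1-\frac1M\Big)(e_i^+-2\eta)-2\eta\ge\frac{e_i^+}2.$$
In the same way $s_i\ge e_i^-/2$. So $x,s>0$ and $x_is_i\ge1/4$. Also
$$x^\top s\le\|\rho\|^2/M+2n+2\|\rho\|\eta\le4n.\qquad∎$$

## B. Implementation of the long step

For $1\le t\le N$ and $2^j\mid t$, put $q^{t,j}=g^t-g^{t-2^j}$ and $\psi_j=\beta^22^jh$. There are at most $2N$ such pairs $(t,j)$. Note that $hN$, $J$ and $1/\beta$ are $(M\log n)^{O(1)}$, and $N=n(M\log n)^{O(1)}$.

**Lemma B.1.** *Both $\sum_{t,j}\|q^{t,j}\|^2/\psi_j$ and the number of triples $(t,j,i)$ satisfying (R1) or (R2) are at most $n(M\log n)^{O(1)}$.*

*Proof.* By Cauchy–Schwarz,
$$\|q^{t,j}\|^2\le h^22^j\sum_{t-2^j\le t'<t}\|f^{t'}\|^2.$$
For fixed $j$, (5) then gives $\sum_t\|q^{t,j}\|^2/\psi_j\le9Mn\,hN/\beta^2$. This also bounds the number of triples satisfying (R1) at level $j$.

Since $\sum_i\tilde u_i^{t-1}\le8Mn$, at most $8Mn\,2^jh$ coordinates satisfy (R2) at $(t,j)$. This gives at most $8Mn\,hN$ triples per level. Now sum over the $J+1$ levels. ∎

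*Proof of Theorem 2.2.* Centrality is Lemma A.3.

The stored vectors lie on a fixed dyadic grid. Each $f^t$ is an expression of degree two in these vectors and the input, and $g^t$ is a sum of multiples $-hf^{t'}$. By Lemma A.2, all these numbers have $O(\log(Mn))$ bits, so we compute them exactly. The hyperbolic functions are evaluated at arguments of size at most $\ln(4Mn)$, which takes polylogarithmic time by their power series.

*Part 1.* Store $f$, and update it after each refresh using one column of $\widetilde Q$. Store all $g^t$ and test (R1) and (R2) directly. Each refresh and each pair $(t,j)$ costs $O(n)$ operations on short numbers. Lemma B.1 gives the bound.

*Part 2.* Put $\tilde w^t=\tilde u^t-r$. Then
$$g^t=-h(z^t+2By^t),\qquad z^t=\sum_{t'<t}(\tilde v^{t'}-\tilde w^{t'}),\qquad y^t=\sum_{t'<t}B^\top\tilde w^{t'}.$$
Draw $\Pi\in\{\pm1\}^{m\times n}$ uniformly, and build a balanced binary tree on $[n]$. For a node $I\subseteq[n]$, let $\Pi_I$ be the corresponding columns of $\Pi$ and $B_I$ the corresponding rows of $B$. All products $\Pi_IB_I$ are computed from the leaves upward in $O(ndm)$ operations. We maintain:

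- the vector $B^\top\tilde w^t$ and all past vectors $y^t$;
- for each node $I$, the piecewise linear function $t\mapsto\Pi_Iz_I^t$, as a list of breakpoints with values and slopes;
- the coordinates of $z^t$ and of $\sum_{t'<t}\tilde w^{t'}$, each as a value and a slope at its last refresh;
- a search tree of the coordinates, ordered by $\tilde u_i$.

A refresh changes the slope at $O(\log n)$ nodes. So each of the following costs $dm\cdot\operatorname{polylog}(Mn)$ bit operations: a time step, a refresh, and an exact evaluation of $\Pi_Iq_I^{t,j}$. The search tree lists the coordinates satisfying (R2).

To list those satisfying (R1), put $E_I=\|\Pi_Iq_I^{t,j}\|^2/m$. Start at the root, and visit the children of $I$ whenever $E_I\ge\psi_j/2$. At a leaf $\{i\}$ we have $E_I=(q_i^{t,j})^2$, so (R1) is tested exactly there.

For a fixed vector $q$, the quantity $\|\Pi q\|^2/m$ lies in $[\frac12\|q\|^2,\frac32\|q\|^2]$ except with probability $2e^{-\Omega(m)}$ (Achlioptas, 2003). The deterministic Algorithm 1 defines $O(nN)$ vectors $q_I^{t,j}$, all independent of $\Pi$. For a suitable $m=O(\log(Mn))$, all their estimates hold with probability at least $1/2$.

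On this event, every ancestor of a coordinate satisfying (R1) is expanded. By induction on $t$, the simulation agrees with Algorithm 1. An expanded node has $\|q_I^{t,j}\|^2\ge\psi_j/3$, so at most $3\|q^{t,j}\|^2/\psi_j$ nodes are expanded at each depth. By Lemma B.1, the total number of visits is $n(M\log n)^{O(1)}$. ∎

## C. Precision maintenance

We first record the cost of integer matrix products. Products of shape $d\times n$ by $n\times d$, or $n\times d$ by $d\times d$, with $p$-bit entries cost $\widetilde O(nd^\tau p)$ bit operations.

To see this, cut the long dimension into $O(n/d^\gamma)$ blocks. The exponent is symmetric in the three dimensions and is the same over all fields of characteristic zero. So each block takes $O(d^{\gamma+\tau})$ operations by recursion on a fixed bilinear algorithm over $\mathbb Q$. After clearing denominators, the recursion adds $O(\log d)$ bits to the numbers, and integer arithmetic takes nearly linear time.

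Enlarging $n$ and $d$ by constant factors affects this bound, and all bounds in this appendix, only by constant factors.

*Proof of Lemma 2.4.* We use block elimination with an error analysis in the style of Demmel et al. (2007). Let $G$ be a symmetric dyadic matrix with spectrum in $[1/\kappa,\kappa]$, where $\kappa\ge2$, and let $0<\sigma\le1/2$. We construct $T$ with $\|T^\top GT-I\|\le\sigma$. Any such $T$ satisfies $\|T\|^2\le2\kappa$.

For order one, take an approximate inverse square root. Otherwise split $G$ into $2\times2$ blocks of nearly equal order, put $\sigma'=\sigma/(16\kappa^2)$, and compute $T_1$ recursively for $(G_{11},\kappa,\sigma')$. Set
$$V=\begin{pmatrix}-T_1T_1^\top G_{12}\\I\end{pmatrix},\qquad G'=V^\top GV=G_{22}-G_{21}T_1(2I-T_1^\top G_{11}T_1)T_1^\top G_{12}.$$
Since $V^\top V\succeq I$, we have $G'\succeq I/\kappa$. The last expression shows $G'\preceq G_{22}\preceq\kappa I$. Round $G'$ symmetrically with error at most $\sigma'$, and compute $T_2$ for the result with parameters $(2\kappa,\sigma')$. Let $T$ have block columns $\binom{T_1}0$ and $VT_2$.

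The diagonal blocks of $T^\top GT-I$ have norm at most $\sigma'$ and $(1+4\kappa)\sigma'$. The off-diagonal block is
$$(I-T_1^\top G_{11}T_1)T_1^\top G_{12}T_2,$$
of norm at most $3\kappa^2\sigma'$. The total error is at most $8\kappa^2\sigma'=\sigma/2$. Rounding $T$ with error $\sigma'$ adds at most $\sigma/4$.

The recursion has depth $O(\log d)$, so it uses $O(\log(1/\sigma)+\log(2d)\log(d\kappa))$ bits beyond those of its input. Each node performs a constant number of matrix products. As $\gamma+\tau>\omega$, there are $O(d^{\gamma+\tau})=O(nd^\tau)$ operations in total.

Now apply the construction to $G=\widetilde C^\top\widetilde C$, with $\kappa=4H^2$ and $\sigma=\epsilon/8$. The singular values of $\widetilde CT$ are within $\epsilon/8$ of $1$. Also $\|T\|\le4H$, so $\|CT-\widetilde CT\|\le\epsilon/8$. Hence $CT$ is within $\epsilon/4$ of its polar factor, which is an orthonormal basis of the range of $C$. Return $\widetilde CT$, rounded with error at most $\epsilon/2$. ∎

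The next lemma is the standard $\ell_1$ stability of the central path.

**Lemma C.1.** *Let $(x,s)$ be a $(\mu,4)$-central pair of an instance, with $\mu\le1$. Then all entries of $x$ and $s$ lie in $[\mu/(1024n),\,256n]$.*

*Proof.* By (1), $\langle\rho,x+s\rangle=\|\rho\|^2+x^\top s\le128n$. The upper bound follows from $\rho\ge1/2$. The lower bound then follows from $x_is_i\ge\mu/4$. ∎

*Proof of Theorem 2.5.* Write $\lambda_k=4-2/k$. We use induction on $k$.

*The case $k=1$.* For large $a$, an $\epsilon_1$-copy meets the accuracy requirements of a $4$-step. Run the sketched implementation, and abandon it if it exceeds its time bound. Reject an output with $\|w\|_\infty>\nu$. Otherwise use the copy to evaluate its pair with error at most $\nu^{-3}$. Accept if the computed pair has all entries at least $1/(2\nu)$ and is $(1/16,3/2)$-central.

By Lemma C.1, a $(1/16,1)$-central pair has entries in $[1/\nu,256n]$, so it is accepted. Conversely, the entries of an accepted pair have relative error at most $2\nu^{-2}$, so the true pair is $(1/16,2)$-central. At most two trials are needed in expectation, each costing $\widetilde O(nd)$.

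*The case $k>1$.* Put $H=\nu^k$ and $\mu=16^{-k/2}$. Then $\epsilon_k=H^{-a}$ and $\epsilon_{k/2}=H^{-a/2}$.

We use the following elementary error bound. Suppose all operands have norm at most $H^{O(1)}$, and all divisors and radicands have entries at least $H^{-O(1)}$. Then a matrix-vector product, a diagonal scaling, or a coordinate-wise arithmetic operation amplifies sufficiently small errors by at most $H^{O(1)}$. This follows by bounding derivatives, using $H\ge n$ to pass between norms. Below, these exponents are absolute constants that do not depend on $a$.

By induction, the pair $(x,s)$ of $w_1$ is $(\mu,\lambda_{k/2})$-central. By Lemma C.1 its entries lie in $[1/H,H]$, and so do the diagonal entries of $D$. From $B$, $r$ and $w_1$ we thus obtain $x$, $s$, $D$, $\sqrt{xs/\mu}$ and $DU$ with error $H^{O(1)}\epsilon_k$, where $U$ is the basis approximated by $B$.

The singular values of $DU$ lie in $[1/H,H]$. So Lemma 2.4 gives an $H^{O(1)}\epsilon_k$-copy of the exact rescaled instance. For large $a$, this can be rounded to an $\epsilon_{k/2}$-copy.

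By induction again, the pair of $w_2$ in the rescaled instance is $(\mu,\lambda_{k/2})$-central. Its lift $(x'',s'')$ is therefore a $(16^{-k},\lambda_{k/2})$-central pair of the original instance. Both pairs have entries in $[1/H,H]$ by Lemma C.1. We can thus compute $(x''+s'')/2-\rho$ with error $H^{O(1)}\epsilon_k$, which is at most $H^{-3}$ for large $a$.

By (1), this error changes each entry of the pair by a relative amount of at most $2H^{-2}$. Each product changes by a factor in $[1-5H^{-2},1+5H^{-2}]$. Since $\lambda_k-\lambda_{k/2}=2/k\ge40H^{-2}$, the output pair is $(16^{-k},\lambda_k)$-central.

Apart from its recursive calls, the node performs one orthonormalization and $O(nd)$ operations on $O(k\log n)$-bit numbers. Its expected cost $S(k)$ satisfies
$$S(k)\le2S(k/2)+\widetilde O(nd^\tau k).$$
Since $\tau>1$ and $S(1)=\widetilde O(nd)$, we get $S(k)=\widetilde O(nd^\tau k)$. ∎

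## D. Proof of the main result

**Initialization.** Under our scaling, $\|b\|_\infty=\|Ax^*\|_\infty\le1$. Let $\xi$ be a power of two in $(\delta/64,\delta/32]$, and consider
$$\min\ \xi c^\top x+\mathbf1^\top(p+q)\quad\text{subject to}\quad Ax+p-q=b,\quad\mathbf1^\top x+x_0=1,\quad x,x_0,p,q\ge0.\tag{6}$$
This program has $n'=n+2d+1$ variables and $d+1$ constraints. Its matrix $\widehat A$ contains an identity block, so its singular values lie in $[1,n']$. Let $W$ be the range of $\widehat A^\top$.

Start with $x_j=1/(n+1)$ for $0\le j\le n$, and
$$p=2\cdot\mathbf1+\tfrac12(b-Ax),\qquad q=2\cdot\mathbf1-\tfrac12(b-Ax).$$
Take dual multipliers $0$ on the first $d$ equations and $-2(n+1)$ on the last. The dual slacks are $\xi c_j+2(n+1)$ for $x_j$ with $j\ge1$, $2(n+1)$ for $x_0$, and $1$ for $p$ and $q$. All complementarity products lie in $[1,3]$. So this primal-dual pair is feasible and $(1,1)$-central, and its entries lie in $[1/(3n'),3n']$.

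**Termination.** Lifting preserves the primal and dual equations. Suppose we reach a feasible $(\mu,4)$-central pair with $64n'\mu\le\xi^2$. Its duality gap is at most $\xi^2$. The point $x^*$ extends to a feasible point of (6) with $p=q=0$, so
$$\xi c^\top x+\|Ax-b\|_1\le\xi c^\top x^*+\xi^2.$$
Since $|c^\top x|$ and $|c^\top x^*|$ are at most $1$, we obtain $c^\top x\le c^\top x^*+\xi$ and $\|Ax-b\|_1\le3\xi$. Any nonnegative vector within $\ell_1$-distance $\xi/d$ of $x$ has both errors at most $4\xi\le\delta/8$. It is therefore a $\delta$-solution.

*Proof of Theorem 1.1(a).* Let $k=O(L)$ be the least power of two with $64n'16^{-k}\le\xi^2$. Rescale at the initial pair. The matrix $D\widehat A^\top$ has singular values in $[1/(3n'),3n'^2]$. So Lemma 2.4 produces an $\epsilon_k$-copy of the rescaled instance from $O(L\log n)$ digits of each input number.

Apply Theorem 2.5 in dimensions $n'$ and $d+1$. The lift of the resulting pair satisfies the termination condition. Use the copy to evaluate its $x$-part with $\ell_1$-error at most $\xi/d$, and replace any negative entry by zero. The expected total cost is $\widetilde O(nd^\tau L)$. ∎

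*Proof of Theorem 1.1(b).* Maintain an exact feasible $(\mu,1)$-central pair of (6). In each iteration, rescale and compute
$$P=C(C^\top C)^{-1}C^\top,\qquad C=D\widehat A^\top.$$
Round $Q$ and $K\rho/2$ to $O(\log(Kn))$ bits using comparisons, and take a deterministic $K$-step. Then evaluate the pair (1) and its lift exactly. This replaces $\mu$ by $\mu/K^2$.

Apart from computing $P$, an iteration costs at most $n^2(K\log n)^{a'}$ operations, for an absolute constant $a'$. Choose a power of two $K\ge4$ with $K=\Theta(n^{\theta/(2a')})$. This cost is then $O(n^{2+\theta})$, and the number of iterations is $O(L/\log n)$.

Recursive block inversion (Strassen, 1969) applies to the positive definite matrix $C^\top C$. By the assumption on $\mathcal T$, the costs of its levels are bounded by a geometric series with sum $O(\mathcal T(n))$. The same assumption gives $n^{2+\theta}=O(\mathcal T(n))$. ∎

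## E. Lower bound and exact solutions

*Proof of Proposition 1.3.* Let every column of $A$ be a standard basis vector, with each of the $d$ basis vectors occurring. Take $b=\mathbf1/d$, $c=\mathbf1$ and $R=1$. Every $\delta$-solution satisfies $\mathbf1^\top x=\mathbf1^\top Ax\ge1-\delta$.

Change a zero entry $A_{ij}$ to $2^{-t}$, where $t\ge1$. Summing the equations gives $\mathbf1^\top x=1-2^{-t}x_j$ for every feasible $x$, so $R=1$ remains valid. There is a feasible point with $x_j=1/d$, obtained by filling the remaining demand with unchanged columns. Thus every $\delta$-solution of the new program satisfies $\mathbf1^\top x\le1-2^{-t}/d+\delta$.

If $2^{-t}>2d\delta$, the two programs have no common $\delta$-solution. They differ in one digit, so every terminating run on the first program reads that digit. There are at least $n(d-1)\log_2\frac1{4d\delta}=\Omega(ndL)$ such digits. ∎

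*Proof of Corollary 1.4.* By Cramer's rule, every vertex has a common denominator at most $\Delta$ and numerators at most $\Delta$. So we may take $R=n\Delta$. There is also an optimal dual solution $y$ with $\|y\|_\infty\le\Delta$. For $x\ge0$ it gives
$$c^\top x\ge y^\top Ax\ge c^\top x^*-\Delta\|Ax-b\|_1.$$
Theorem 1.1(a) with $\delta=(n\Delta)^{-O(1)}$ therefore determines the optimal value to within $1/(4\Delta^2)$. Continued fractions recover it exactly in nearly linear time (Schönhage, 1971).

Next we isolate a vertex, following Klivans & Spielman (2001). Let $Z$ be a power of two in $[2n\Delta^2,4n\Delta^2)$. Choose $e\in\{1,\dots,Z\}^n$ uniformly, and set $c'=2nZ\Delta^3c+e$.

Distinct vertex values of $c^\top x$ differ by at least $\Delta^{-2}$, while $0\le e^\top x\le nZ\Delta$ at every vertex. So every $c'$-optimal vertex is $c$-optimal. Every nonzero recession direction has positive $c'$-cost, so the $c'$-optimal face is nonempty and bounded.

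Fix all coordinates of $e$ except $e_j$. The minimum of $c'^\top x$ over the vertices is a concave piecewise linear function of $e_j$. Its slopes are vertex coordinates, so it has at most $\Delta^2$ breakpoints. Two optimal vertices can differ in coordinate $j$ only at a breakpoint. Hence the $c'$-optimum is unique with probability at least $1-n\Delta^2/Z\ge1/2$.

We now use the proximity bound of Cook et al. (1986). It states that if an integer matrix $E$ has $n$ columns and minors bounded by $\Delta'$, and $Ex\le f$ is feasible, then every $x$ with $Ex\le f+\sigma\mathbf1$ is within $\ell_\infty$-distance $n\Delta'\sigma$ of a feasible point. The system describing the $c'$-optimal face has $\Delta'=(n\Delta)^{O(1)}$. So when the optimum is unique, a $\delta$-solution for $c'$ with $\delta=(n\Delta)^{-O(1)}$ is within $1/(4\Delta^2)$ of it in every coordinate. Continued fractions then recover it.

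Reject the recovered vector unless it has a common denominator and numerators bounded by $\Delta$. Otherwise, check feasibility and compare its $c$-value with the known optimum, in $\widetilde O(nd\log(n\Delta))$ bit operations. On failure, repeat with a fresh $e$. At most two trials are needed in expectation. ∎
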